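# UNBIASED MEASUREMENTS SUFFICE TO DECONVOLVE ALMOST EVERY SMOOTH MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the marginal density of a latent time series, and a regression function on it, without a model for the measurement errors. The latent series is a stationary Markov chain on $[0,1]$ with a positive Lipschitz density, and the regression function is Lipschitz. The joint density of two consecutive states, divided by the product of the marginals, is positive and lies in a Sobolev class of order at least ten. Given the chain, the measurement errors and regression residuals need only be martingale differences with bounded conditional variances. For every marginal density and almost every dependence structure, in the sense of prevalence, an explicit estimator recovers both functions at the rate $\exp(-c\sqrt{\log n})$. This is faster than any power of $\log n$, the classical rate when the errors are known to be normal. A lower bound for binary measurements shows that, over this class of errors, only the constant $c$ can be improved.

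*Abbreviated title.* Deconvolution from Unbiased Measurements

*AMS 2020 subject classification.* Primary 62G20. Secondary 62G08, 62M05.

*Key words and phrases.* Errors in variables; nonclassical measurement error; hidden Markov chains; instrumental variables; prevalence; rates of convergence.

## 1 Introduction

A stationary series $\{U_t\}$ has marginal density $f$, and a response $Y_t$ has conditional mean $m(U_t)$. We observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where $X_t=U_t+\varepsilon_t$. How much must be known about $\varepsilon_t$ before $f$ and $m$ can be estimated? Truong and Fan (1990) secured identifiability by taking the errors to be iid, independent of the signal and of known distribution. They showed that mixing series then admit the rates of Carroll and Hall (1988), Fan (1991) and Fan and Truong (1993). For normal errors and $k$ derivatives the rate is $(\log n)^{-k/2}$. Their optimality argument rests on the iid case, so it does not settle what is needed, or what is attainable, when the series really is dependent.

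Known error distributions and dependent signals were studied further by Masry (1991), Comte, Dedecker and Taupin (2008), Kulik (2008) and, for Markov chains, Lacour (2008). With normal errors and finite smoothness, the rates remain logarithmic. Gassiat, Le Corff and Lehéricy (2020, 2022) showed that dependence can identify an unknown error distribution. Their errors are additive and independent of the signal, and their rates, for independent copies of a random vector, are powers of $\log\log n/\log n$. Hu and Schennach (2008), Hu and Shum (2012) and Wilhelm (2015) obtain identification from conditional independence and the injectivity of certain operators. For chains with finitely many states, blocks of consecutive observations generically determine the model; see Allman, Matias and Rhodes (2009), Huang, Ge, Kakade and Dahleh (2016) and the smoothed analysis of Bhaskara, Chen, Perreault and Vijayaraghavan (2019).

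We show that for almost every smooth Markov chain on $[0,1]$, it is enough that the observations be conditionally unbiased with bounded conditional variance. The error distribution is unknown and may change with time, with the signal and with the earlier observations. Each $X_t$ may even be a single Bernoulli trial with success probability $U_t$. If $\{U_t\}$ were iid, such trials would reveal only $EU_t$. For almost every chain they determine $f$, and it can be estimated at the rate $\exp(-c\sqrt{\log n})$. The same holds for $m$ (Theorems 1 and 2). We assume neither injectivity of an operator nor any symmetry of the chain. Theorem 3 shows that the order $\sqrt{\log n}$ of the exponent is the best possible over this class of errors. To our knowledge, no rate of convergence has been published under assumptions this weak on the errors.

The results are asymptotic. The constant $c$ is small, the convergence is not uniform over chains, and the exceptional set of chains cannot be removed.

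## 2 Instrumental Kernel Estimators

### 2.1 Density Function Estimation

Fix $s\ge10$, the smoothness index of Section 3, and a constant $c>0$. Set
$$r=\lfloor\sqrt{\log n}\rfloor,\qquad h=e^{-cr},\qquad \tau=h^{6s^2},\qquad L=\lceil(\log n)^{2/3}\rceil. \tag{2.1}$$
Let $u\in[0,1]$ be a multiple of $h$ and put $\zeta=u+\mathrm ih$. The imaginary part of $(v-\zeta)^{-1}$ is the Cauchy kernel $h/\{(v-u)^2+h^2\}$. We seek a function of the observations after time $t$ whose conditional mean given $U_t$ is close to $(U_t-\zeta)^{-1}$. The observations before time $t$ serve as instruments, as they do in linear models (Griliches and Hausman, 1986).

Consider the multilinear polynomials with complex coefficients
$$G(x_1,\dots,x_L)=\sum_{A\subset\{1,\dots,L\}}g_A\prod_{j\in A}x_j,\qquad \|G\|_*=\sum_A|g_A|.$$
Write $G_t=G(X_{t+1},\dots,X_{t+L})$ and
$$R_t(G)=\tau G_{t-1}+(X_t-\zeta)G_t-1. \tag{2.2}$$
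The first term is a regularization of the type introduced by Lavrentiev (1967). An *instrument* $Z_t$ is a product $\prod_{j\in A}X_{t-j}$ with $A\subset\{1,\dots,L\}$, in which the earliest factor $X_{t-j}$ may be replaced by $Y_{t-j}$.

Let $\operatorname{ave}$ denote the average over $L<t\le n-L$. Choose $\hat G$ to solve the convex problem
$$\text{minimize }\ \max_Z|\operatorname{ave}Z_tR_t(G)|\quad\text{subject to}\quad\|G\|_*\le n^{1/10}, \tag{2.3}$$
which has $n^{o(1)}$ variables. The density estimator is
$$\hat f_n(u)=\frac{\operatorname{ave}\operatorname{Im}\hat G_t}{\kappa(u)},\qquad \kappa(u)=\int_0^1\frac{h\,dv}{(v-u)^2+h^2}. \tag{2.4}$$
At other points of $[0,1]$ we use the nearest grid point. If no responses are available, take $Y_t=0$ and $m=0$.

### 2.2 Regression Function Estimation

The same weights give the regression estimator
$$\hat m_n(u)=\sum_tY_t\operatorname{Im}\hat G_t\Big/\sum_t\operatorname{Im}\hat G_t. \tag{2.5}$$
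Neither estimator uses any feature of the error distribution.

## 3 Performance of the estimators

**Condition 1.** *For a constant $M$, the density $f$ on $[0,1]$ satisfies $M^{-1}\le f\le M$, and $|m|\le M$. Both functions have Lipschitz constant at most $M$.*

Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. Let $\mathcal H_s$ be the Hilbert space of real kernels
$$q(u,v)=\sum_{i,j\ge1}q_{ij}\phi_i(u)\phi_j(v),\qquad\sum_{i,j\ge1}(ij)^{2s}q_{ij}^2<\infty.$$
With $V,V'$ independent and of density $f$, the centered kernel is
$$q^f(u,v)=q(u,v)-Eq(u,V)-Eq(V,v)+Eq(V,V').$$
Call $q$ *admissible* if $1+q^f>0$ on $[0,1]^2$. The admissible kernels form an open subset of $\mathcal H_s$.

**Condition 2.** *$\{U_t\}$ is a stationary Markov chain, and $(U_0,U_1)$ has density $f(u)f(v)\{1+q^f(u,v)\}$ for an admissible $q\in\mathcal H_s$.*

This holds whenever the joint density divided by $f(u)f(v)$ is positive and sufficiently smooth.

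Let $\mathcal G_t$ be the $\sigma$-field generated by the whole chain and by $(X_j,Y_j)$, $j\le t$.

**Condition 3.** *For each $t$,*
$$E(X_t\mid\mathcal G_{t-1})=U_t,\qquad E(Y_t\mid\mathcal G_{t-1})=m(U_t),\qquad E(X_t^2+Y_t^2\mid\mathcal G_{t-1})\le M.$$

Examples are additive or multiplicative iid errors of finite variance, heteroscedastic errors, and Bernoulli or Poisson counts. The error $\varepsilon_t$ may be correlated with $Y_t-m(U_t)$. Serial correlation of the errors or of the residuals is excluded.

To define "almost every", let $\eta$ be the Gaussian element of $\mathcal H_s$ with coefficients $(ij)^{-s-1}\xi_{ij}$, where the $\xi_{ij}$ are iid $N(0,1)$. A statement holds for *almost every* $q$ if, for every $q_0\in\mathcal H_s$ and every $\lambda>0$, the probability is zero that $q_0+\lambda\eta$ is admissible and violates it. Thus an arbitrarily small random perturbation of any chain in the class has the stated property. The exceptional set is negligible in the sense of Christensen (1972) and of Hunt, Sauer and Yorke (1992), who call its complement prevalent.

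### 3.1 The Rate for the Density

**Theorem 1.** *For each $s\ge10$ there is $c_s>0$ with the following property. Let $0<c\le c_s$ and let $f$ satisfy Condition 1. Then for almost every $q\in\mathcal H_s$, whenever Conditions 1–3 hold,*
$$\sup_{0\le u\le1}|\hat f_n(u)-f(u)|=O_p\big(\sqrt{\log n}\;e^{-c\sqrt{\log n}}\big).$$

**Remarks.**

- The exceptional set depends only on $f$, $s$ and $c$. It is the same for all error mechanisms.
- An exceptional set is necessary. If $q=0$ and the $X_t$ are conditionally independent Bernoulli trials, their law depends on $f$ only through its mean.
- Identification among all Markov chains is impossible at every chain. Given $\{U_t\}$, take independent Bernoulli$(U_t)$ variables $B_t$ and put $X_t=(U_t+B_t)/2$. Since $X_t$ determines $(U_t,B_t)$ almost surely, $\{X_t\}$ is Markov. It is an unbiased measurement both of $\{U_t\}$ and of itself.
- For ordinary smooth errors of known distribution, the polynomial rates of Truong and Fan (1990) are faster.

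### 3.2 The Rate for the Regression Function

**Theorem 2.** *Let $s$, $c$ and $f$ be as in Theorem 1, and let $q$ lie outside the same exceptional set. Whenever Conditions 1–3 hold,*
$$\sup_{0\le u\le1}|\hat m_n(u)-m(u)|=O_p\big(\sqrt{\log n}\;e^{-c\sqrt{\log n}}\big).$$

**Remark.** Identifiability follows. Suppose two models satisfy Conditions 1–3, have nonexceptional kernels and give the observations the same law. Then they have the same $f$ and the same $m$, whatever their error mechanisms.

### 3.3 A Lower Bound

Fix an integer $k\ge1$. Let $\theta_j,\theta_j'$ be iid uniform on $[-1,1]$, and set
$$f(u)=1+\tfrac18\sum_{j\ge1}j^{-k-2}\theta_j\cos\pi ju,\qquad m(u)=\tfrac12+\tfrac18\sum_{j\ge1}j^{-k-2}\theta_j'\cos\pi ju. \tag{3.1}$$
These functions satisfy Condition 1 and have bounded $k$th derivatives.

**Theorem 3.** *Draw $f$ and $m$ from (3.1), and let Condition 2 hold with a fixed $q$ such that $\sup|q|\le1/8$. Given the chain, let all $X_t$ and $Y_t$ be independent Bernoulli variables with means $U_t$ and $m(U_t)$. Then for any estimators $\tilde f_n,\tilde m_n$, which may depend on $q$, and for $C=63(k+2)$,*
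$$P\Big\{\min\big(\|\tilde f_n-f\|_{L^2},\ \|\tilde m_n-m\|_{L^2}\big)\le e^{-C\sqrt{\log n}}\Big\}\to0.$$

**Remark.** The event $\sup|\eta|\le1/8$ has positive probability. Integrating over it and applying Fubini's theorem shows that no estimator satisfies the conclusion of Theorem 1 or 2 with a constant larger than $C$ in the exponent. The bound concerns the class of errors in Condition 3, and not each error distribution separately.

## 4 Proofs

The proof of Theorems 1 and 2 has three steps. Lemma 4.2 shows that multilinear polynomials approximate everything in the range of the transition operator, though only coarsely. Lemma 4.3 shows that the regularized equation behind (2.2) reproduces the Cauchy kernel. Lemma 4.4 iterates the coarse approximation until this equation is solved to within a negative power of $n$.

We work in the complex space $L^2(f)$, with norm $\|\cdot\|$ and bilinear pairing $\langle v,w\rangle=\int vwf$. Let $e_0=1,e_1,\dots$ be the orthonormal polynomials of $f$. Put $a=s+1$ and
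$$\|w\|_b^2=|\langle w,e_0\rangle|^2+\sum_{j\ge1}j^{2b}|\langle w,e_j\rangle|^2,\qquad De_0=0,\qquad De_j=j^{-a}e_j\quad(j\ge1).$$
Let $J$ be multiplication by the variable, and let $Pw=E\{w(U_1)\mid U_0=\cdot\,\}$. The transpose $P'$ belongs to the time-reversed chain. We have $Pw=\langle w,1\rangle+Qw$, where $Q$ has kernel $q^f$ with respect to $f$. For admissible $q$,
$$\|Q\|\le1-\min(1+q^f)<1.$$
The letters $C$ and $c'$ denote positive constants that do not depend on $n$, $N$ or $u$.

**Lemma 4.1.** *(a) $J$ is bounded in each norm $\|\cdot\|_b$. If $\alpha^2+\beta^2=1$ and $F\ge1$ is an integer, then $D(\alpha+\beta J)D$ has at least $F$ singular values exceeding $c'F^{-2a}$.*

*(b) To prove a Borel property of $Q$ for almost every $q$, it suffices to prove it almost surely on the event of admissibility when*
$$Q_{ij}:=\langle e_i,Qe_j\rangle=Q^0_{ij}+\lambda(ij)^{-a}\xi_{ij},\qquad i,j\ge1, \tag{4.1}$$
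*for arbitrary $\lambda>0$ and fixed $Q^0$ with $\sum(ij)^{2s}(Q^0_{ij})^2<\infty$.*

**Proof.** (a) The matrix of $J$ is tridiagonal with entries bounded by one, which gives the first claim. The entry $\langle e_{j+1},Je_j\rangle$ is the ratio of the least norms of monic polynomials of degrees $j+1$ and $j$. For Lebesgue measure this ratio is at least $1/4$, so for $f$ it is at least $1/(4M)$. Hence
$$\|(\alpha+\beta J)e_j\|\ge\max\{|\beta|/(4M),\,|\alpha|-|\beta|\}\ge c'.$$
The images of $e_3,e_6,\dots,e_{3F}$ under $D(\alpha+\beta J)D$ involve disjoint sets of basis vectors and have norms at least $c'F^{-2a}$.

(b) Let $E_j$ be the distance from $w$ to the polynomials of degree less than $j$. For $b>0$, summation by parts gives
$$\sum_{j\ge1}j^{2b}|\langle w,e_j\rangle|^2\asymp\sum_{j\ge1}j^{2b-1}E_j^2.$$
The same holds for the Legendre expansion, and the two versions of $E_j$ are comparable by Condition 1. So the matrix $T_b=(i^b\langle\phi_j,e_i\rangle j^{-b})_{i,j\ge1}$ is bounded and boundedly invertible on $\ell^2$.

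Taking $b=s$ shows that $q_0$ contributes a matrix with the summability required of $Q^0$. The contribution of $\eta$ to $((ij)^aQ_{ij})$ is $T_a\Xi T_a'$, where $\Xi=(\xi_{ij})$. Its covariance $(T_aT_a')\otimes(T_aT_a')$ lies between two positive multiples of the identity. In law it is therefore a positive multiple of an iid $N(0,1)$ array plus an independent Gaussian array with bounded variances. The second array, multiplied by $(ij)^{-a}$, has the required summability almost surely. Condition on it and absorb it into $Q^0$. $\square$

From now on (4.1) is in force. The quantity $\Gamma^2=\sum(ij)^{2s}Q_{ij}^2$ is almost surely finite, and
$$\|Qw\|_s\le\Gamma\|w\|_{-s}. \tag{4.2}$$

A *word* of length $l$ is a function
$$J^{\omega_1}PJ^{\omega_2}\cdots PJ^{\omega_l}1=E(U_1^{\omega_1}\cdots U_l^{\omega_l}\mid U_1=\cdot\,),\qquad\omega_j\in\{0,1\}.$$
We say that $w$ has *depth* at most $l$ and *cost* at most $B$ if it is a combination of words of length at most $l$ with coefficients of total modulus at most $B$. In that case $|w|\le B$, and both $Pw$ and $JPw$ have depth at most $l+1$ and cost at most $B$. *Backward words* are defined with $P'$ in place of $P$.

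**Lemma 4.2.** *There is a constant $C_s$, depending only on $s$, such that the following holds for almost every $q$ and all large integers $N$. For each $x\in L^2(f)$ there is a $w$ of depth at most $C_s\log N$ and cost at most $\exp(C_s\log^2N)\|x\|$ with*
$$\|P(x-w)\|\le N^{-1/2}\|x\|.$$
*The same holds for $P'$ and backward words.*

**Proof.** The model (4.1) keeps its form under transposition, so we treat $P$ only.

*Step 1: Construction.* Let $R_0=1$ and $R_{l+1}=\lceil3R_l/2\rceil$. Stop at the first $d$ with $R_d\ge N$. Then $R_d\le2N$, and $d\le3\log N$ for large $N$. We construct real functions $w_i$, $i\le R_d$, of mean zero, such that the vectors $x_i=Dw_i$ are orthonormal. Put
$$v_i=Pw_i=Q^0w_i+\lambda Dg_i,\qquad g_i=\Xi x_i.$$

Start with $w_1=e_1$. Given $w_1,\dots,w_R$ with $R=R_l$, define a linear map $V$ on $\mathbb R^{2R}$: $V(\alpha,\beta)$ is $\sum_{i\le R}(\alpha_i+\beta_iJ)v_i$ minus its mean. The span of the first $R_{l+1}$ left singular vectors of $DV$ contains $R_{l+1}-R$ orthonormal vectors orthogonal to $x_1,\dots,x_R$. Take these, chosen measurably, as the new $x_i$. Put $w_i=V(\gamma_i)$, where $\gamma_i$ is the shortest solution of $DV(\gamma_i)=x_i$. If $DV$ has rank less than $R_{l+1}$, complete the sequence instead with any measurably chosen polynomials of mean zero that keep the $x_i$ orthonormal.

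Each $w_i$ is a function of $g_1,\dots,g_{i-1}$, and $x_i$ is a unit vector orthogonal to its predecessors. Given $g_1,\dots,g_{i-1}$, the sequence $g_i$ is therefore iid $N(0,1)$. This is the Gaussian conditioning device used by Bolthausen (2014).

*Step 2: Three events.* Let $\rho=N^{-2a-1}$ and $F=\lfloor N^{0.9}\rfloor$. Almost surely, the following hold for all large $N$.

(i) $\Gamma\le\log N$.

(ii) For each $i\le R_d$ and each $(\alpha,\beta)$ in a fixed minimal $N^{-2a-9}$-net of the unit circle, $D(\alpha+\beta J)v_i$ is at distance at least $2\rho$ from the span of $\{Dv_j,DJv_j:j<i\}$.

(iii) For each $z$ in a fixed minimal $N^{-8}$-net of the real unit ball of $\operatorname{span}(e_1,\dots,e_F)$, if $\lambda\|Dz\|\ge6/N$ then $\max_i|\langle z,v_i\rangle|>3/N$.

Statement (i) is clear. In (ii) the span has dimension at most $4N$. By Lemma 4.1(a), after this span is projected out, $D(\alpha+\beta J)D$ retains $N$ singular values above $c'N^{-2a}$. Conditionally on $g_1,\dots,g_{i-1}$, the projected vector thus has $N$ independent normal coordinates with standard deviations at least $c'N^{-2a}$. Whatever their means, all of them lie in $[-2\rho,2\rho]$ with probability at most $(C/N)^N$. There are only polynomially many cases.

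In (iii), $\langle z,v_i\rangle$ is conditionally normal with standard deviation $\lambda\|Dz\|$. Each point of the net therefore fails with probability at most $2^{-N}$, and the net has at most $(3N^8)^F$ points. The Borel–Cantelli lemma gives (ii) and (iii).

*Step 3: Size and cost.* We show by induction over the stages that
$$\|w_i\|_{-s}\le N^6,\qquad\text{and hence}\qquad\|v_i\|_s\le N^6\log N. \tag{4.3}$$
This is true for $i=1$. Suppose it holds for $i\le R=R_l$. Then $\|V(\gamma)\|_s\le\Lambda|\gamma|$ with $\Lambda=N^7$, so the singular values $\sigma_1\ge\dots\ge\sigma_{2R}$ of $DV$ are at most $\Lambda$.

By (4.3), statement (ii) extends to the whole circle for $i\le R$, with $\rho$ in place of $2\rho$. Computing the volume spanned by the columns of $DV$ two at a time gives $\prod_j\sigma_j\ge\rho^{2R}$. At least $R/2$ of the indices $j\le 2R$ satisfy $j\ge R_{l+1}$. Hence
$$\sigma_{R_{l+1}}\ge\Lambda(\rho/\Lambda)^4.$$
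In particular the rank is sufficient. For the new indices, $|\gamma_i|\le\Lambda^3\rho^{-4}=N^{8s+33}$ and $\|w_i\|_s\le N^{8s+40}$. Since $\|w_i\|_{-a}=1$, Hölder's inequality yields
$$\|w_i\|_{-s}\le\|w_i\|_s^{1/(2s+1)}\le N^{(8s+40)/(2s+1)}\le N^6.$$
This proves (4.3).

Subtracting the mean at most doubles a cost. So each stage adds one to the depth and multiplies the largest cost by at most $N^{8s+34}$. Every $w_i$ thus has depth at most $d+1$ and cost at most $CN^{(8s+34)d}$.

*Step 4: Approximation.* Let $x$ be real with $\|x\|=1$, and let $\mathcal C=\{\sum\mu_iv_i:\mu_i\in\mathbb R,\ \sum|\mu_i|\le N\}$. By convex duality,
$$\operatorname{dist}(Qx,\mathcal C)=\sup_z\Big\{\langle z,Qx\rangle-N\max_i|\langle z,v_i\rangle|\Big\},$$
where $z$ ranges over real functions of mean zero with $\|z\|\le1$. Since $\|Q\|\le1$, only those $z$ with $\max_i|\langle z,v_i\rangle|\le1/N$ matter.

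For such a $z$, let $z'$ be the net point nearest to its projection on $\operatorname{span}(e_1,\dots,e_F)$. By (4.3),
$$|\langle z-z',v_i\rangle|\le(F^{-s}+N^{-8})N^6\log N\le1/N.$$
So (iii) gives $\lambda\|Dz'\|<6/N$, and then $\|Dz\|\le C/N$. By (4.2) and Hölder's inequality,
$$\langle z,Qx\rangle\le\Gamma\|z\|_{-s}\le\Gamma(C/N)^{s/a}\le\tfrac12N^{-1/2}.$$
Let $\sum\mu_iv_i$ be the point of $\mathcal C$ nearest to $Qx$, and take $w=\langle x,1\rangle+\sum\mu_iw_i$. Then $P(x-w)=Qx-\sum\mu_iv_i$, and Step 3 bounds the depth and cost of $w$. For complex $x$, treat the real and imaginary parts separately. $\square$

Define
$$T=\tau+(J-\zeta)P,\qquad\tilde T=\tau+(J-\zeta)P',\qquad\psi(v)=(v-\zeta)^{-1}.$$

**Lemma 4.3.** *For almost every $q$, all large $n$ and all grid points $u$, the operators $T$ and $\tilde T$ are invertible, and*
$$\|T^{-1}\|\le\tau^{-2},\qquad\|\tilde T^{-1}\|\le\tau^{-2},\qquad\|PT^{-1}1-\psi\|\le h.$$

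**Proof.** Let $\Psi$ be multiplication by $\psi$, and put $S=\tau\Psi+P$. Then $T=(J-\zeta)S$ and $\tilde T=(J-\zeta)S'$. Note that $|\psi|\le1/h$ and $\operatorname{Im}\psi\ge h/2$.

Take $N=\lceil\tau^{-1/(2s-1)}\rceil$, so that $\tau\asymp N^{1-2s}$ and $h^{-3s}\le N$. Split the indices into $I=\{1,\dots,N\}$ and $O=\{0\}\cup\{j>N\}$. The imaginary part of the Hermitian form of the block $S_{OO}$ is at least $\tau h/2-\Gamma N^{-2s}$ on unit vectors. For large $n$ this exceeds $\tau h/4$, so
$$\|S_{OO}^{-1}\|\le4/(\tau h). \tag{4.4}$$
With $D$ restricted to $I$, we also have
$$\|D^{-1}S_{IO}\|,\ \|S_{OI}D^{-1}\|\ \le\ N^a\tau/h+\Gamma N^{1-s}\ \le\ N^{3-s}. \tag{4.5}$$

The Schur complement has the form
$$S_{II}-S_{IO}S_{OO}^{-1}S_{OI}=D(\lambda\Xi_{II}+A)D,$$
where the complex matrix $A$ is independent of $\Xi_{II}$. (Put $A=0$ if $S_{OO}$ is not invertible.) We need a crude version of a bound of Sankar, Spielman and Teng (2006). Given $A$ and all columns of $\lambda\Xi_{II}+A$ but one, take a unit vector orthogonal to those columns. Its real or imaginary part has length at least $2^{-1/2}$. The remaining column is therefore within $N^{-5/2}$ of the span of the others with probability at most $CN^{-5/2}$. The lengths of the rows of the inverse are the reciprocals of these distances. So
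$$\|(\lambda\Xi_{II}+A)^{-1}\|\le N^3 \tag{4.6}$$
except with probability $CN^{-3/2}$. There are fewer than $N^{1/2}$ grid points. All quantities depend on $n$ only through $r$, and $N$ grows geometrically in $r$. By the Borel–Cantelli lemma, (4.6) holds on the whole grid for all large $n$.

Thus $S$ is invertible. Let $Sw=y$ and put $\Theta=\|D^{-1}y_I\|+\|y_O\|/(\tau h)$. Block elimination and (4.4)–(4.6) give
$$\|Dw_I\|\le N^3\Theta,\qquad\|w_I\|\le N^{s+4}\Theta,\qquad\|w_O\|\le4\Theta+\frac{4N^{6-s}\Theta}{\tau h}.$$
Consequently
$$\tau\|S^{-1}y\|\le CN^{6-s}\Theta/h. \tag{4.7}$$
Since $\Theta\le C\|y\|/(\tau h)$, we get $\|S^{-1}\|\le h\tau^{-2}$. This proves the first two bounds.

For the third, put $\Delta=(v-u)^2+h^2\in[h^2,2]$ and expand
$$\psi(v)=\tfrac12(v-\bar\zeta)\sum_{l\ge0}(1-\Delta/2)^l.$$
Truncating the series shows that $\psi$ is within $2h^{-1}e^{-h^2j/4}$ of the polynomials of degree less than $j$. Hence $\|\psi\|_a\le Ch^{-2a-2}$, and the part of $\psi$ with indices above $N$ has norm at most $\tau$.

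Let $\psi_0=\langle\psi,1\rangle$. Since $S1=\tau\psi+1$,
$$T^{-1}1=S^{-1}\psi=\psi_0+S^{-1}y,\qquad y=\psi-\psi_0-\tau\psi_0\psi.$$
For this $y$ we have $\|y_O\|\le2\tau h^{-2}$, so $\Theta\le Ch^{-2a-2}$. Finally, $\psi-PT^{-1}1=\tau\Psi T^{-1}1$. By (4.7), its norm is at most
$$\tau h^{-2}+CN^{6-s}h^{-2a-4}\le CN^{7-s}\le h.\qquad\square$$

In what follows, a backward word may also end with $m$ in place of $J^{\omega_l}1$.

**Lemma 4.4.** *There is $c_s>0$, depending only on $s$, such that the following holds for $c\le c_s$, for $q$ satisfying Lemmas 4.2 and 4.3, for all large $n$ and at all grid points. The function $T^{-1}1$ is within $n^{-1/3}$ of a function of depth at most $L$ and cost at most $n^{1/10}$. So are $\tilde T^{-1}1$ and $\tilde T^{-1}m$, with backward words.*

**Proof.** Put $b=(50C_s)^{-1/2}$ and $c_s=b/(240s^2)$, so that $\tau\ge e^{-br/40}$. Use Lemma 4.2 with $N=\lceil e^{br}\rceil$. Its cost factor is then at most $n^{1/40}$.

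The function $w^*=T^{-1}1$ satisfies $w^*=\tau^{-1}\{1-(J-\zeta)Pw^*\}$. Start from $w^{(0)}=0$. Given $w^{(j)}$, let $z^{(j)}$ be the function that Lemma 4.2 supplies for $x=w^*-w^{(j)}$, and set
$$w^{(j+1)}=\tau^{-1}\{1-(J-\zeta)P(w^{(j)}+z^{(j)})\}.$$
Subtracting the two equations gives
$$\|w^*-w^{(j+1)}\|\le2\tau^{-1}N^{-1/2}\|w^*-w^{(j)}\|\le e^{-2br/5}\|w^*-w^{(j)}\|.$$
By Lemma 4.3, $\|w^*\|\le\tau^{-2}=n^{o(1)}$. After $K=\lceil\log n/(br)\rceil$ steps the error is therefore at most $n^{-2/5+o(1)}$.

The costs satisfy $B_{j+1}\le3\tau^{-1}(1+B_j+n^{1/40}\tau^{-2})$, and $3/\tau\le e^{br/30}$. Hence $B_K\le n^{1/30+1/40+o(1)}\le n^{1/10}$. The depth is at most $K+C_s\log N=O(\sqrt{\log n})$, which is below $L$.

For the other two functions, replace $P$ by $P'$ and, for the last one, the term $1$ by $m$. $\square$

Call $\Pi_t$ a *monomial* if it is a product of factors $X_{t+j}$ or $Y_{t+j}$ with distinct values of $j\in[-L,L]$. Let $\Pi_t^0$ be the same product with $X$ replaced by $U$ and $Y$ by $m(U)$.

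**Lemma 4.5.** *Under Conditions 1–3, with probability tending to one,*
$$|\operatorname{ave}\Pi_t-E\Pi_0^0|\le n^{-2/5}\quad\text{for all monomials.}$$

**Proof.** Condition successively, beginning with the latest factor. Condition 3 gives $E\Pi_t^2\le C^L$ and $E(\Pi_t\mid\mathcal G_{t-L-1})=\Pi_t^0$. The difference $\Pi_t-\Pi_t^0$ is $\mathcal G_{t+L}$-measurable, so these differences have mean zero and are uncorrelated at lags above $2L$. By the Markov property,
$$|\operatorname{Cov}(\Pi_0^0,\Pi_j^0)|\le C^L\|Q\|^{j-2L},\qquad j>2L.$$
Hence $\operatorname{Var}(\operatorname{ave}\Pi_t)\le n^{-1+o(1)}$. There are $3^{2L+1}=n^{o(1)}$ monomials, and Chebyshev's inequality completes the proof. $\square$

**Proof of Theorems 1 and 2.** Let $q$ satisfy Lemmas 4.2 and 4.3, and work on the event of Lemma 4.5. All bounds below are uniform over the grid.

Put $w_G=E\{G(U_1,\dots,U_L)\mid U_1=\cdot\,\}$. The functions $w_G$ with $\|G\|_*\le B$ are exactly those of depth at most $L$ and cost at most $B$. For an instrument $Z$, put $a_Z=E(Z_t^0\mid U_t=\cdot\,)$. The functions $a_Z$ are exactly the images under $P'$ of the backward words of length at most $L$.

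The past and future of the chain are independent given $U_t$. Lemma 4.5 therefore gives, uniformly in $Z$ and in $\|G\|_*\le n^{1/10}$,
$$\operatorname{ave}Z_tR_t(G)=\langle a_Z,Tw_G-1\rangle+O(n^{-3/10}).$$
By Lemma 4.4, some feasible $G$ has $\|Tw_G-1\|=O(n^{-1/3})$. It follows from (2.3) that
$$\max_Z|\langle a_Z,Tw_{\hat G}-1\rangle|=O(n^{-3/10}). \tag{4.8}$$

Let $y$ be $1$ or $m$, and put $w'=\tilde T^{-1}y$. For every $w$,
$$\langle P'w',Tw\rangle=\langle\tilde Tw',Pw\rangle=\langle y,Pw\rangle.$$
Such adjoint equations are standard for linear functionals in instrumental regression; see Severini and Tripathi (2012). Taking $w=w_{\hat G}-T^{-1}1$ gives
$$\langle y,Pw_{\hat G}-PT^{-1}1\rangle=\langle P'w',Tw_{\hat G}-1\rangle. \tag{4.9}$$
By Lemma 4.4, $P'w'$ is within $n^{-1/3}$ of a combination of the $a_Z$ with coefficients of total modulus at most $n^{1/10}$. Also $\|Tw_{\hat G}-1\|=O(n^{1/10})$. By (4.8), the right side of (4.9) is
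$$O(n^{1/10-3/10}+n^{1/10-1/3})=O(n^{-1/5}).$$
Lemma 4.3 now gives $\langle y,Pw_{\hat G}\rangle=\langle y,\psi\rangle+O(h)$. Using Lemma 4.5 once more,
$$\operatorname{ave}\hat G_t=\langle1,\psi\rangle+O(h),\qquad\operatorname{ave}Y_t\hat G_t=\langle m,\psi\rangle+O(h).$$
Since $yf$ is Lipschitz,
$$\operatorname{Im}\langle y,\psi\rangle=\int_0^1\frac{h\,y(v)f(v)}{(v-u)^2+h^2}\,dv=\kappa(u)y(u)f(u)+O\{h\log(1/h)\}.$$
As $\kappa\ge\pi/4$ and $f\ge1/M$, both (2.4) and (2.5) have error $O\{h\log(1/h)\}$ on the grid. Passing to other points adds $O(h)$. Both theorems follow from (2.1). $\square$

The lower bound rests on a count of the possible laws of the data. Write $x=\sqrt{\log n}$.

**Lemma 4.6.** *For large $n$, the models of Theorem 3 can be divided into at most $\exp(e^{61x})$ classes, such that within each class the laws of the data are within $1/n$ in total variation.*

**Proof.** The observation $O_t=(X_t,Y_t)$ takes four values, and $1/2\le1+q^f\le3/2$. Let $l=\lceil10\log n\rceil$.

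We first reduce to strings of length $l$, by the usual forgetting argument (Cappé, Moulines and Rydén, 2005, Section 4.3). Given $O_1,\dots,O_{t-1}$, the chain is still Markov. Its transition density from time $j$ is proportional to $\{1+q^f(u,v)\}f(v)\beta_j(v)$, where $\beta_j$ depends on the data only through $O_{j+1},\dots,O_{t-1}$. This density is at least one third of a probability density that does not depend on $u$. So conditioning on the last $l-1$ observations, in place of all of them, changes the predictive law of $O_t$ by at most $(2/3)^{l-1}$.

Suppose two models assign every string of length $l$ probabilities that differ by at most $n^{-17}$. Coupling the observations one at a time bounds the distance between the laws of the data by
$$n\{2(2/3)^{l-1}+4^ln^{-17}\}\le1/n.$$

Next let $H_o$ be multiplication by $P(O_t=o\mid U_t=\cdot\,)$. The probability of a string is $\langle1,H_{o_1}P\cdots H_{o_l}P1\rangle$. The Hilbert–Schmidt norm of $P$ is at most $3/2$. Its singular value decomposition thus gives $P=P_1+P_2$, with $P_1$ of rank at most $\lceil3e^{2x}\rceil$ and $\|P_2\|\le e^{-x}$. Let $\mathcal V$ be the real span of the vectors
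$$H_{o_1}P_2\cdots H_{o_j}P_2\,y,\qquad0\le j<\lceil20x\rceil,$$
where $y=1$ or $y$ lies in the range of some $H_oP_1$. For large $n$, $\dim\mathcal V\le e^{30x}$.

In any vector $H_{o_1}P\cdots H_{o_j}P1$, substitute $P=P_1+P_2$ from the left. Stop at the first $P_1$, at the end of the string, or after $\lceil20x\rceil$ factors $P_2$. This shows that the vector is within $n^{-20}$ of $\mathcal V$.

Let $A_o$ be the compression of $H_oP$ to $\mathcal V$, which is a contraction. By induction on the length, the probability of a string is within $ln^{-20}$ of $\langle1,A_{o_1}\cdots A_{o_l}1\rangle$. Choose an orthonormal basis of $\mathcal V$ that begins with $1$, and pad the four matrices with zeros to size $\lfloor e^{30x}\rfloor$. The contractions of this size have an $n^{-20}$-net in operator norm with at most $(3n^{20})^{e^{60x}}$ elements.

Classify the models by the net points nearest to their four matrices. There are at most $\exp(e^{61x})$ classes. Within a class, string probabilities differ by at most $4ln^{-20}\le n^{-17}$. $\square$

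**Proof of Theorem 3.** Let $F=\lceil e^{62x}\rceil$ and $\delta=e^{-63(k+2)x}$. For a fixed function $g$, the inequality $\|g-f\|_{L^2}\le\delta$ confines each $\theta_j$, $j\le F$, to an interval of length $16\sqrt2\,\delta j^{k+2}$. For large $n$ this length is at most one, so the event has probability at most $2^{-F}$.

In each class of Lemma 4.6, replace the law of the data by that of one representative. This changes probabilities by at most $1/n$. Under a fixed representative, the law of $\tilde f_n$ does not depend on $(\theta_j)$. Summing over the classes gives
$$P(\|\tilde f_n-f\|_{L^2}\le\delta)\le n^{-1}+\exp(e^{61x})\,2^{-F}\to0.$$
The same argument with $(\theta_j')$ applies to $\tilde m_n$. $\square$
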